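# Quantifying the Incompatibility of Efficiency and Strategyproofness

Claude

*Autonomous unpublished manuscript*

**Abstract.** When agents may report ties, no anonymous and neutral randomized voting rule is both SD-efficient and weakly SD-strategyproof, given at least four agents and four alternatives. We ask how close to SD-efficiency a weakly strategyproof rule can get, measured by the worst-case total variation distance from its lottery to an SD-efficient one. The answer depends on whether the rule must be *ex post* efficient. If not, anonymous and neutral rules get arbitrarily close. If so, every anonymous and neutral rule has a distance that tends to one, the largest possible value, as the numbers of agents and alternatives grow. For *ex post* efficient rules that are anonymous but not necessarily neutral, we prove a lower bound that tends to 1/18 with the number of alternatives, for six or more agents. None of the proofs relies on a computer.

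## 1 Introduction

A collective decision procedure should not waste opportunities to make the agents better off, and it should not reward lies. Randomization helps to reconcile these goals with fairness. Rules that map preference profiles to lotteries are called *social decision schemes (SDSs)*. For strict preferences, Gibbard (1977) showed that a strong form of strategyproofness leaves only random dictatorships among the *ex post* efficient SDSs, those that never select Pareto-dominated alternatives.

Brandl, Brandt, Eberl, and Geist (2018) allowed ties and considered a much weaker form of strategyproofness, under which a lie counts only if it pays off for every utility function consistent with the liar's ranking. Using an SMT solver, they showed that no anonymous and neutral SDS combines this property with SD-efficiency. Brandt and Lederer (2025) found a short proof. Brandt (2026) removed neutrality and weakened the other axioms.

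These theorems do not say how much efficiency has to be given up. Compactness does not provide a gap, because a limit of weakly strategyproof SDSs can be manipulable. Weak strategyproofness is compatible with *ex post* efficiency, as *random serial dictatorship (RSD)* shows. One may therefore hope for a rule that keeps the properties of RSD and is nearly SD-efficient.

We show that there is no such rule. We construct profiles at which every anonymous, neutral, *ex post* efficient, and weakly strategyproof SDS returns a lottery that is almost disjoint from every SD-efficient lottery. Without neutrality, a constant gap remains. In contrast, once Pareto-dominated alternatives may receive an arbitrarily small probability, the gap can be made arbitrarily small. The impossibility of Brandl et al. thus has no quantitative version on its own, and it has the strongest possible one in the limit when *ex post* efficiency is retained.

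The lower bounds come from a zero-sum game between two groups of agents. A six-agent construction forces a constant amount of probability onto inefficient combinations of alternatives. In this construction each of two agents receives his favorite alternatives with probability exactly 1/2, whatever he reports about the other agent's favorites. His lower-ranked preferences therefore face an incentive constraint of their own. Replacing agents by groups, we can repeat the construction inside itself.

## 2 The Model

There are $n$ agents and a set $A$ of $m\ge 2$ alternatives. A *preference relation* is a complete and transitive relation on $A$, and a *profile* $R$ contains one for each agent. We call the indifference classes of a relation its *classes*. We write $[S]$ for the relation with best class $S$ and worst class $A\setminus S$. Similarly, $[S,T]$ has the classes $S$, $T$, and $A\setminus(S\cup T)$, in this order. Empty classes are omitted.

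### 2.1 Social Decision Schemes

An SDS $f$ maps every profile to a lottery on $A$. For a lottery $p$, we write $p(S)$ for the probability of a set $S$. An SDS is *anonymous* if permuting the agents does not change the lottery. It is *neutral* if permuting the alternatives permutes the lottery in the same way.

A *symmetry* of a profile is a permutation of $A$ that maps the profile to itself up to a permutation of the agents. An anonymous and neutral SDS returns a lottery that is invariant under all symmetries of the profile.

### 2.2 Efficiency and Strategyproofness

An agent *weakly prefers* $p$ to $q$ if $p(U)\ge q(U)$ for all of his upper contour sets $U=\{y: y\succsim x\}$. He *strictly prefers* $p$ if, in addition, one of these inequalities is strict. This is stochastic dominance (SD).

A lottery $p$ *dominates* $q$ if all agents weakly prefer $p$ and some agent strictly prefers it. For single alternatives this is Pareto dominance. An undominated lottery is *efficient*. An SDS is *ex post efficient* if it gives probability zero to all Pareto-dominated alternatives. It is *strategyproof* if no agent can obtain a strictly preferred lottery by misreporting. These notions of efficiency and strategyproofness go back to Bogomolnaia and Moulin (2001) and Postlewaite and Schmeidler (1986), and they are the ones used by Brandl et al. (2018).

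**Definition 1.** The *inefficiency* of an SDS $f$ is
$$\max_R\ \inf\Big\{\tfrac12\sum_{x\in A}|f(R)(x)-q(x)| : q \text{ is efficient at } R\Big\}.$$

Inefficiency lies between 0 and 1. It is the amount of probability that has to be moved, in the worst case, to obtain an efficient lottery. We use two observations.

- The distance between $p$ and $q$ is at least $1-p(\operatorname{supp} q)$.
- If $\frac12y+\frac12z$ is dominated, then the support of an efficient lottery cannot contain both $y$ and $z$. Otherwise, we could replace a small multiple of $\frac12y+\frac12z$ by the same multiple of the dominating lottery.

**Example 1.** Brandl et al. consider four agents with the relations $[\{a,c\}]$, $[\{b,d\}]$, $[\{a,d\},\{b\}]$, and $[\{b,c\},\{a\}]$. Here $\frac12a+\frac12b$ dominates $\frac12c+\frac12d$. RSD gives probability $5/24$ to each of $c$ and $d$, so its inefficiency is at least $5/24$.

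## 3 The Results

Our main result shows that *ex post* efficiency and strategyproofness force symmetric SDSs to be almost maximally inefficient.

**Theorem 1.** *Let $h\ge1$, $n\ge h\,6^h$, and $m\ge 64^{h^2}$. Every anonymous, neutral, ex post efficient, and strategyproof SDS has inefficiency at least*
$$\big(1-2^{-h}\big)\big(1-(8/9)^h\big).$$
*In particular, its inefficiency is $1-O(n^{-1/16})$ whenever $m\ge n^{\log_2 n}$.*

For $h=1$ the bound is $1/18$, with six agents and 64 alternatives. This constant can be approached without neutrality.

**Theorem 2.** *For every $\varepsilon<1/18$ there is an $m_0$ such that, for $n\ge6$ and $m\ge m_0$, every anonymous, ex post efficient, and strategyproof SDS has inefficiency greater than $\varepsilon$.*

Neither bound survives if *ex post* efficiency is required only approximately.

**Theorem 3.** *For all $m$, $n$, and $\varepsilon>0$, there is an anonymous, neutral, and strategyproof SDS with inefficiency at most $\varepsilon$. In particular, it selects Pareto-dominated alternatives with probability at most $\varepsilon$.*

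Anonymity and strategyproofness cannot be dropped from Theorems 1 and 2 either. Serial dictatorship is efficient, neutral, and strategyproof. Maximal lotteries are efficient, anonymous, and neutral (Aziz et al., 2018).

### 3.1 Related Results for Exact Efficiency

The strongest impossibilities known to us are due to Brandt (2026). He shows that, for $m,n\ge4$, no anonymous SDS is efficient and strategyproof. For $m\ge5$ and $n\ge6$, he shows that this remains true for Kelly-strategyproofness, which refers only to the supports of lotteries. He also bounds the sizes of decisive coalitions. These results and that of Brandl et al. (2018) exclude inefficiency zero, and Theorem 3 shows that no positive bound can be deduced from them.

Theorems 1 and 2 strengthen the SD-impossibilities of Brandl et al. and Brandt, respectively, at the price of more agents and many more alternatives. They do not cover the small parameters or Kelly-strategyproofness.

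Two ingredients of our lower bounds come from this literature. The basic inefficiency we exploit is the one in Example 1. The device of changing reports until only two classes contain Pareto-optimal alternatives, used in Lemma 3, also underlies the duality between decisive and nominating coalitions (Brandt, Bullinger, and Lederer, 2022; see Brandt, 2026, Lemma 2).

### 3.2 Related Results for Approximate Efficiency

Aziz, Bogomolnaia, and Moulin (2020) measure the inefficiency of particular rules, including RSD, for dichotomous preferences. Brandt, Lederer, and Romen (2024) relax *ex post* efficiency for strict preferences under Gibbard's strong notion of strategyproofness. Theorems 1 and 2 apply to all rules satisfying the stated axioms, under the weak notion.

The closest precedent for Theorem 3 is the class of score-based SDSs of Brandt and Lederer (2025). These are strategyproof for strict preferences and can approximate deterministic rules such as plurality. We borrow their argument that a change in the normalizing constant hurts a liar at the top or at the bottom of his ranking. The new step is a choice of scores that makes this argument work with ties. The resulting SDS is an exponential mechanism in the sense of McSherry and Talwar (2007).

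## 4 Proving the Results

Section 4.1 develops the zero-sum game. Sections 4.2 to 4.4 prove Theorem 1, Section 4.5 proves Theorem 2, and Section 4.6 proves Theorem 3. We begin by adapting Lemma 1 of Brandl et al. (2018).

**Lemma 1.** *Let $f$ be anonymous, ex post efficient, and strategyproof, with inefficiency at most $\varepsilon$. For all $m'\le m$ and $1\le n'\le n$, there is an SDS for $m'$ alternatives and $n'$ agents with the same properties. It is neutral if $f$ is.*

*Proof.* Extend a smaller profile by making the additional agents completely indifferent and giving each original agent a new last class consisting of the additional alternatives. These alternatives are Pareto-dominated, so $f$ returns a lottery on the original ones. Both profiles have the same efficient lotteries, and all the axioms are inherited. ∎

### 4.1 Two Opposing Groups

For the recursion, we need a slightly more general kind of SDS. Suppose that every alternative has a *color*. A *colored SDS* is an anonymous and strategyproof SDS that gives probability zero to every alternative that is Pareto-dominated by an alternative of the same color. It is *color-neutral* if it satisfies neutrality for all color-preserving permutations. With a single color, the last two conditions are *ex post* efficiency and neutrality.

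Fix a colored SDS $g$ and two disjoint, nonempty groups $G$ and $G'$ of equal size. Fix also the reports of all other agents, which we call the *background*. We write $g(r,r')$ for the lottery obtained when the two groups submit the lists of reports $r$ and $r'$. A single relation in place of a list is reported by all members of the group. By anonymity, the roles of the groups can be exchanged.

An alternative $w$ *covers* $z$ if both have the same color and all background agents weakly prefer $w$ to $z$. A set $Y$ covers a set $Z$ if each element of $Z$ is covered by some element of $Y$. Define
$$v(S)=g([S],[A\setminus S])(S).$$

**Lemma 2.** *For all $S\subseteq S'\subseteq A$ and all $r,r'$:*

*(a)* $g(r,r')(S)\le g([S],r')(S)$;

*(b)* $v(S)\le g([S],r')(S)$;

*(c)* $v(S)+v(A\setminus S)=1$ *and* $v(S)\le v(S')$.

*Proof.* Let the members of $G$ switch to $[S]$ one at a time. If a switch lowered the probability of $S$, an agent with true relation $[S]$ would gain by switching back. This proves (a). Applying (a) to $G'$ and $A\setminus S$ gives (b). The equality in (c) follows from anonymity. Finally, by (b) and (a),
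$$v(S)\le g([S],[A\setminus S'])(S)\le g([S],[A\setminus S'])(S')\le v(S').\qquad∎$$

Thus $G$ can guarantee probability $v(S)$ for $S$. The next lemma shows that $G$ cannot obtain more, even against certain reports that are not aimed at $S$.

**Lemma 3.** *Suppose that all reports in $r'$ have best class $J$ and second-best class $M$. Let $S\subseteq M$ be nonempty, and suppose that $J$ covers $A\setminus(S\cup J)$. Let $X$ be a possibly empty set that is covered by $S$ and disjoint from $J\cup M$. Then $g(r,r')(S\cup X)\le v(S)$ for all $r$.*

*Proof.* Put $t=[S,J]$. We show that
$$
\begin{aligned}
g(r,r')(S\cup X)&\le g([S\cup X],r')(S\cup X)=g([S\cup X],r')(S)\le g([S],r')(S)\\
&\overset{(*)}{\le} g(t,r')(S)\overset{(**)}{\le} g(t,[A\setminus S])(S)\le v(S).
\end{aligned}
$$
The unmarked inequalities are instances of Lemma 2(a). The equality holds because, in that profile, each element of $X$ is Pareto-dominated by an element of $S$ that covers it.

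For $(*)$, let the members of $G$ switch from $[S]$ to $t$ one at a time. Take $z\notin S\cup J$ and some $w\in J$ covering it. Throughout the process, $G$ weakly prefers $w$ to $z$, and $G'$ strictly prefers it. All lotteries are therefore supported on $S\cup J$. If a switch lowered the probability of $S$, an agent with true relation $t$ would gain by switching back.

For $(**)$, let the members of $G'$ switch to $[A\setminus S]$ one at a time. Now $G$ strictly prefers $w$ to $z$, and $G'$ weakly prefers it. All lotteries are again supported on $S\cup J$. A switch that lowered the probability of $S$ would move probability from the second-best to the best class of the agent's previous report. This would be a manipulation. ∎

A set $S$ *splits* a set $K$ if $K\cap S$ and $K\setminus S$ are both nonempty.

**Lemma 4.** *Let $F,K_1,\dots,K_k$ be pairwise disjoint sets. Suppose that each $K_j$ consists of at least three alternatives that cover each other, and that $K_1\cup\dots\cup K_k$ covers $A\setminus F$. If $S$ and $S'$ split every $K_j$ and $S\cap F=S'\cap F$, then $v(S)=v(S')$. In particular, $v(S)=1/2$ if $F=\emptyset$.*

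*Proof.* The nonempty proper subsets of a set with at least three elements are connected by additions and deletions of single elements. It therefore suffices to consider $S'=S\cup\{z\}$ with $z\notin S\cup F$.

Put $J=A\setminus S'$. All elements of some $K_j$ cover $z$, and $K_j$ meets both $S$ and $J$. Lemma 2(b) and Lemma 3, with $M=S$ and $X=\{z\}$, give
$$v(S')\le g([S'],[J,S])(S')\le v(S).$$
Monotonicity gives the reverse inequality. If $F=\emptyset$, we may take $S'=A\setminus S$ in the statement and apply Lemma 2(c). ∎

### 4.2 A Recursive Profile

Let $P$ be the following set of 16 objects. Each carries a *pattern* in $\{+,-,0\}^3$.

| Objects | Pattern |
|---|---|
| $o$ | $+++$ |
| $a_l$, for $l=1,2,3$ | $-$ in position $l$, and $+$ elsewhere |
| $b_l,b_l'$, for $l=1,2,3$ | $0$ in position $l$, and $-$ elsewhere |
| $d_l,d_l'$, for $l=1,2,3$ | $+$ in position $l$, and $0$ elsewhere |

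We need three properties of $P$.

**(P1)** Shifting the indices cyclically permutes $P$ and shifts the patterns cyclically.

**(P2)** If $+$ has weight 1, $-$ has weight 2, and $0$ has weight 0, then every pattern has total weight at most 4.

**(P3)** There is an involution $\sigma$ of $P$ that negates the last two entries of every pattern. It fixes $d_1$ and $d_1'$ and exchanges
$$a_1\leftrightarrow b_1,\quad o\leftrightarrow b_1',\quad a_2\leftrightarrow a_3,\quad b_2\leftrightarrow d_3,\quad b_2'\leftrightarrow d_3',\quad b_3\leftrightarrow d_2,\quad b_3'\leftrightarrow d_2'.$$

Put $P_0=\{a_1,b_1,a_2,a_3\}$. The last two entries of these four patterns are $++$, $--$, $-+$, and $+-$. Put $x_1=a_1$ and $x_2=b_1$.

We now define a set $\Omega_h$, a subset $\Gamma_h$ of *good* elements, and a profile $R_h$ of $6^h$ agents on $\{0,1\}\times\Omega_h$. The first coordinate is called the *flag*.

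For $h=0$, let $\Omega_0=\Gamma_0$ be a singleton. The only agent strictly prefers flag 1 to flag 0.

For $h\ge1$, let
$$W_h=\{s_1,s_2\}\cup(\{1,2\}\times\Omega_{h-1}),\qquad \Omega_h=P\times W_h,$$
$$\Gamma_h=\{(x_i,i,\omega): i\in\{1,2\},\ \omega\in\Gamma_{h-1}\}.$$
Since $|\Omega_h|=32(1+|\Omega_{h-1}|)$, we have $|\Omega_h|\le64^h$. For $i\in\{1,2\}$, define
$$J_i=\{(e,\pi,i,\omega): \pi\in P_0\},\qquad M_i=\{(e,\pi,s_i):\pi\in P_0\},$$
where $e$ ranges over both flags and $\omega$ over $\Omega_{h-1}$.

The agents form six groups $G_1,G_2,2^+,2^-,3^+,3^-$, each of size $6^{h-1}$.

- The four groups $l^s$ form the background. Each member of $l^s$ reports $[T]$, where $T$ consists of the alternatives with flag 1 whose pattern has sign $s$ in position $l$.
- The members of $G_1$ are copies of the agents of $R_{h-1}$, and so are those of $G_2$. A member of $G_i$ has best class $J_i$ and second-best class $M_i$. Next he ranks the elements of $J_{3-i}$. He treats $(e,\pi,3-i,\omega)$ as his original in $R_{h-1}$ treats $(e',\omega)$, where $e'=1$ if $e=1$ and $\pi=x_{3-i}$, and $e'=0$ otherwise. All remaining alternatives form his last class.

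Let $C$ be a finite set of colors with a distinguished color $c^*$. We also regard $R_h$ as a profile on $C\times\Omega_h$, treating $c^*$ like flag 1 and every other color like flag 0. The sets $J_i$ and $M_i$ are extended accordingly. The flags themselves are the case $C=\{0,1\}$.

Each of $J_1,J_2,M_1,M_2$ covers all alternatives, because $P_0$ contains all four pairs of nonzero signs. This has the following consequence, however the members of each $G_i$ rank the elements of $J_{3-i}$ among themselves.

**(D)** Every alternative outside $J_1\cup J_2$ is Pareto-dominated by an element of $J_1\cup J_2$ of the same color.

Indeed, such an alternative lies in the last class of $G_1$ or of $G_2$, say of $G_2$. Both groups then strictly prefer an element of $J_1$ that covers it.

### 4.3 Good Alternatives Are Unlikely

**Lemma 5.** *Let $g$ be a color-neutral colored SDS for $6^h$ agents on $C\times\Omega_h$. Suppose that $g$ gives color $c^*$ probability at most $\gamma$ at every profile. Then*
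$$g(R_h)(\{c^*\}\times\Gamma_h)\le(8/9)^h\gamma.$$

*Proof.* We use induction on $h$, for all color sets simultaneously. The case $h=0$ is trivial. Let $h\ge1$, and define $v$ for the groups $G_1,G_2$ and the background of $R_h$.

*Step 1: $v(\{y\})\le4\gamma/9$ for every $y$ of color $c^*$ whose pattern ends in $++$ or $--$.*

By color-neutrality and anonymity, all these alternatives have the same value $v(\{y\})$. To see this, transpose two of them with the same ending, or apply $\sigma$ to the $P$-coordinate. These maps preserve the background up to a permutation of its agents.

Rename $G_1$ and $G_2$ as $1^+$ and $1^-$. Consider the profile $D$ in which each of the six groups $l^s$ reports $[T_l^s]$, where $T_l^s$ is the set of alternatives of color $c^*$ with sign $s$ in position $l$. It has the same background as $R_h$. By (P1), the probability $p^s=g(D)(T_l^s)$ does not depend on $l$. By (P2),
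$$3p^++6p^-\le4\gamma.$$
Hence $p^s\le4\gamma/9$ for some sign $s$. Both $T_1^+$ and $T_1^-$ contain an alternative whose pattern ends in $++$, with $P$-coordinate $o$ and $a_1$, respectively. For such a $y\in T_1^s$, Lemma 2 gives $v(\{y\})\le v(T_1^s)\le p^s$.

*Step 2: the halves are fixed.*

Let the members of $G_2$ rank the elements of $J_1$ among themselves in any way, leaving everything else as in $R_h$. Let $p$ be the resulting lottery, and put
$$X_1=\{(c^*,x_1,1,\omega):\omega\in\Omega_{h-1}\}.$$
We claim that
$$p(J_1)=p(J_2)=\tfrac12\qquad\text{and}\qquad p(X_1)\le4\gamma/9.\tag{1}$$

Apply Lemma 4 with $F=\emptyset$ and the sets $\{c\}\times\{\pi\}\times W_h$, for $c\in C$ and $\pi\in P_0$. Each $M_i$ splits all these sets, so $v(M_1)=v(M_2)=1/2$. Lemma 3, with $G'=G_2$, $S=M_2$, and $X=J_1$, gives $p(J_1)\le1/2$. Exchanging the groups gives $p(J_2)\le1/2$. By (D), both are equalities.

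Next apply Lemma 3 with $G'=G_2$, $S=\{(c^*,x_1,s_2)\}$, and $X=X_1$. Together with Step 1, this bounds $p(X_1)$ and proves (1).

*Step 3: recursion.*

Identify $J_1$ with $(C\times P_0)\times\Omega_{h-1}$, and take $C\times P_0$ as the new set of colors. Map each profile of $G_2$ on $J_1$ to the restriction of $2p$ to $J_1$. By (1), this defines an SDS $g'$, and it is anonymous.

The SDS $g'$ is strategyproof. In all the profiles considered, $J_2$ has probability $1/2$ and everything outside $J_1\cup J_2$ has probability zero. A manipulation of $g'$ would therefore be a manipulation of $g$.

All agents outside $G_2$ are indifferent between elements of $J_1$ that have the same new color. Hence $g'$ gives probability zero to alternatives that are Pareto-dominated within a new color. A permutation of $J_1$ that preserves the new colors, extended by the identity, preserves the old colors and fixes the reports of all agents outside $G_2$. Hence $g'$ is color-neutral.

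By (1), $g'$ always gives the color $(c^*,x_1)$ probability at most $8\gamma/9$. With this distinguished color, the profile $R_{h-1}$ for $g'$ corresponds to $R_h$ for $g$. The induction hypothesis yields
$$g(R_h)\big(\{(c^*,x_1,1,\omega):\omega\in\Gamma_{h-1}\}\big)\le\tfrac12(8/9)^{h-1}\cdot\tfrac89\gamma.$$
Steps 2 and 3 apply equally with the indices 1 and 2 exchanged. Adding the two bounds completes the proof. ∎

### 4.4 The Remaining Alternatives Are Incompatible in Pairs

Let $\bar R_h$ be the restriction of $R_h$ to flag 1, viewed as a profile on $\Omega_h$. Call a permutation $\rho$ of $\Omega_h$ *admissible* if $(e,\omega)\mapsto(e,\rho(\omega))$ is a symmetry of $R_h$. An admissible permutation is also a symmetry of $\bar R_h$.

**Lemma 6.** *There is an involution $z\mapsto z^*$ of $\Omega_h\setminus\Gamma_h$, possibly with fixed points, such that for each $z$ in its domain:*

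*(a) some admissible permutation maps $z$ to $z^*$;*

*(b) $\frac12z+\frac12z^*$ is dominated at $\bar R_h$.*

*Proof.* We first observe that, in every $R_h$, each alternative with flag 0 is Pareto-dominated by one with flag 1. This is clear for $h=0$. For $h\ge1$, property (D) reduces the claim to alternatives $(0,\pi,i,\omega)\in J_i$. The members of $G_1$ and $G_2$ are indifferent between such an alternative and $(1,a_2,i,\omega)$. The background agents weakly prefer the latter, and two of their groups do so strictly.

We define the involution by induction on $h$. There is nothing to do for $h=0$. For $h\ge1$, there are three cases.

*Case 1: $(1,z)\notin J_1\cup J_2$.* Put $z^*=z$. The identity proves (a), and (D) proves (b).

*Case 2: $z=(\pi,i,\omega)$ with $\pi\in P_0\setminus\{x_i\}$.* Put $z^*=(\sigma\pi,3-i,\omega)$. The permutation that applies $\sigma$ to $P$ and exchanges the indices 1 and 2 in $W_h$ is admissible. It exchanges $G_1$ with $G_2$ and each $l^+$ with $l^-$. This proves (a).

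For (b), choose $\omega'$ such that $(1,\omega')$ Pareto-dominates $(0,\omega)$ in $R_{h-1}$. Compare $\frac12z+\frac12z^*$ with
$$\tfrac12(x_1,1,\omega')+\tfrac12(x_2,2,\omega').$$
Under both lotteries, every agent obtains his best class with probability $1/2$. The background agents are thus indifferent. For the members of $G_1$ and $G_2$, the other half of the probability moves from an alternative treated like $(0,\omega)$ to one treated like $(1,\omega')$. So the second lottery dominates the first.

*Case 3: $z=(x_i,i,\omega)$ with $\omega\notin\Gamma_{h-1}$.* Put $z^*=(x_i,i,\omega^*)$. Take an admissible permutation of $\Omega_{h-1}$ that maps $\omega$ to $\omega^*$. Apply it to the last coordinate of all elements $(\pi,i,\cdot)$ with $\pi\in P_0$, and fix all other elements. This permutes the reports within $G_{3-i}$ and fixes the other reports, proving (a).

On the alternatives $(x_i,i,\cdot)$, the members of $G_{3-i}$ have the profile $\bar R_{h-1}$, and everybody else is indifferent. So (b) follows from the induction hypothesis. ∎

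**Proof of Theorem 1.** By Lemma 1, we may assume that $n=h6^h$ and $A=(\Omega_h)^h$. Divide the agents into $h$ teams of size $6^h$. Team $k$ ranks the alternatives by their $k$th coordinates according to $\bar R_h$. Let $p$ be the lottery that the SDS $f$ returns for this profile.

Fix all teams except team $k$, and let that team report arbitrary preferences over the $k$th coordinate. The $k$th marginal of $f$ is an anonymous, neutral, and strategyproof SDS on $\Omega_h$. It is also *ex post* efficient, because changing only coordinate $k$ does not affect the other teams. Lemma 5, with one color and $\gamma=1$, shows that $z_k\in\Gamma_h$ has probability at most $(8/9)^h$ under $p$. Writing $b(z)$ for the number of coordinates of $z$ outside $\Gamma_h$, we obtain
$$\mathbb E_p[b]\ge h\big(1-(8/9)^h\big).\tag{2}$$

Extend $*$ by the identity on $\Gamma_h$. An admissible permutation applied to one coordinate is a symmetry of the profile. By Lemma 6(a), $p$ is therefore constant on each of the boxes $\prod_k\{z_k,z_k^*\}$. These boxes partition $A$, and $b$ is constant on each of them.

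Let $q$ be efficient. Each marginal of $q$ is efficient at $\bar R_h$. Otherwise, we could replace it by a dominating lottery while keeping the other marginals. By Lemma 6(b), if $z_k\notin\Gamma_h$, then the support of the $k$th marginal contains at most half of $\{z_k,z_k^*\}$. In particular, it omits $z_k$ if $z_k=z_k^*$. Hence $\operatorname{supp}q$ contains at most a fraction $2^{-b(z)}$ of the box of $z$.

By convexity, $2^{-b}\le1-(1-2^{-h})\,b/h$ for $0\le b\le h$. Together with (2), this gives
$$1-p(\operatorname{supp}q)\ \ge\ 1-\mathbb E_p[2^{-b}]\ \ge\ (1-2^{-h})\big(1-(8/9)^h\big).$$

For the last assertion, take the largest $h$ with $h6^h\le n$. Then $64^{h^2}\le n^{\log_2n}$. Since $n<(h+1)6^{h+1}$ and $(9/8)^{16}>6$, we have $(8/9)^h=O(n^{-1/16})$. ∎

### 4.5 Dispensing with Neutrality

Without neutrality, an SDS may use the names of the alternatives. We first limit this dependence by Ramsey's method, a standard way of obtaining order-invariance (see, e.g., Naor and Stockmeyer, 1995). We use the following theorem.

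> **Theorem (Graham and Rothschild, 1971).** For all $k\le\ell$ and $r$, the following holds for all sufficiently large $m$. If the partitions of $\{1,\dots,m\}$ into $k$ blocks are labeled with $r$ labels, then there is a partition into $\ell$ blocks all of whose coarsenings into $k$ blocks have the same label.

Let the alternatives be $1,\dots,\ell$. Two alternatives are *clones* in a profile if all agents are indifferent between them. The *reduction* of a profile merges each maximal set of clones into a single alternative, and numbers these sets in the order of their smallest elements.

An SDS is *$\delta$-consistent* if, for any two profiles with the same reduction, the probabilities of corresponding unions of these sets differ by at most $\delta$.

**Lemma 7.** *For all $\ell$ and $\delta>0$, the following holds for all sufficiently large $m$. If an SDS for six agents and $m$ alternatives is anonymous, ex post efficient, and strategyproof, with inefficiency at most $\varepsilon$, then there is a $\delta$-consistent SDS for six agents and $\ell$ alternatives with the same properties.*

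*Proof.* Call the given SDS $f$. A partition $\Pi$ into $k$ blocks, numbered by their smallest elements, induces an SDS $f_\Pi$ on $\{1,\dots,k\}$. We extend a profile by making all agents indifferent within blocks, apply $f$, and add the probabilities within each block. Preferences between lotteries depend only on these sums, and taking the sums does not increase total variation distance. So $f_\Pi$ inherits all the listed properties.

Label $\Pi$ by the table of the integers $\lfloor f_\Pi(R)(S)/\delta\rfloor$, over all profiles $R$ on $\{1,\dots,k\}$ and all subsets $S$. The number of labels depends only on $k$ and $\delta$.

Apply the Graham–Rothschild theorem once for each $k\le\ell$, each time to the blocks of the preceding partition. Homogeneity is preserved under coarsening. If $m$ is large enough, we end with a partition $\Pi^*$ into $\ell$ blocks such that any two of its coarsenings with equally many blocks have the same label. Then $f_{\Pi^*}$ is $\delta$-consistent. ∎

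**Proof of Theorem 2.** By Lemmas 1 and 7, it suffices to prove the following. Every $\delta$-consistent, anonymous, *ex post* efficient, and strategyproof SDS $g$ for six agents and 161 alternatives has inefficiency at least $1/18-2\delta$. We use Section 4.1 with one color and with groups of size one.

*Step 1: two auxiliary profiles.*

For a sign $e\in\{+,-\}$ with opposite $\bar e$, list 23 patterns in the following order:

1. $000,\ {+}00,\ 0{+}0,\ 00{+},\ {-}00,\ 0{-}0,\ 00{-}$;
2. the patterns $st0,\ s0t,\ 0st$, for $st={++},{--},{+-},{-+}$ in this order;
3. $eee,\ \bar eee,\ e\bar ee,\ ee\bar e$.

Repeat each pattern seven times consecutively, and assign the resulting patterns to the alternatives $1,\dots,161$. In the profile $D^e$, the agents are called $l^s$ for $l\in\{1,2,3\}$ and $s\in\{+,-\}$. Agent $l^s$ reports $[T_l^s]$, where $T_l^s$ is the set of alternatives with sign $s$ in position $l$.

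Let $Q_l^e$ be the background obtained by removing $l^+$ and $l^-$. The *cell* of an alternative for this background is its pattern with position $l$ deleted. In all six backgrounds, the cells first appear in the order
$$00,\quad {+}0,\quad 0{+},\quad {-}0,\quad 0{-},\quad {++},\quad {--},\quad {+-},\quad {-+}.$$

Fix a sign $e$, and let $y$ be the first alternative in cell $ee$. The profile in which two agents report $[\{y\}]$ and $[A\setminus\{y\}]$ has the same reduction for all six backgrounds, when the background agents are listed in their natural order. So the six values $v(\{y\})$ differ by at most $\delta$. Moreover, for a fixed background, $v(\{y\})$ is the same for all $y$ in cell $ee$. This follows from Lemma 4, with that cell as $K_1$ and its complement as $F$.

In $D^e$, give the agents $l^e$ weight 1 and the agents $l^{\bar e}$ weight 2. The total weight is 9, and every alternative is in the best class of agents of total weight at most 4. Hence some agent $l^s$ obtains his best class with probability at most $4/9$. By item 3 of the list, this class contains an alternative $y$ in cell $ee$ of $Q_l^e$. Lemma 2 gives $v(\{y\})\le4/9$ for this background.

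From now on, use the patterns of $D^+$ and the background $Q_1^+$. Write $(st,k)$ for the $k$th copy of the pattern $0st$, where $s,t\in\{+,-\}$. Put $x=({++},1)$ and $\bar x=({--},1)$. Applying the preceding argument to both signs gives
$$v(\{x\}),\ v(\{\bar x\})\le\tfrac49+\delta.\tag{3}$$

*Step 2: the critical profile.*

With $st$ ranging over all four pairs of signs, put
$$
\begin{aligned}
J_1&=\{x\}\cup\{(st,2),(st,3)\}, & M_1&=\{\bar x\}\cup\{(st,6)\},\\
J_2&=\{\bar x\}\cup\{(st,4),(st,5)\}, & M_2&=\{x\}\cup\{(st,7)\}.
\end{aligned}
$$
Let agents 1 and 2 report $[J_1,M_1]$ and $[J_2,M_2]$ against the background $Q_1^+$. Let $p$ be the resulting lottery.

Each of the four sets covers $A$. As in (D), $p$ is supported on $J_1\cup J_2$. Lemma 4, applied to the four cells without zeros, gives $v(M_1)=v(M_2)=1/2$. Lemma 3, with $S=M_2$ and $X=J_1\setminus\{x\}$, gives $p(J_1)\le1/2$. Likewise $p(J_2)\le1/2$, so both are equal to $1/2$. Lemma 3 also gives $p(x)\le v(\{x\})$ and $p(\bar x)\le v(\{\bar x\})$.

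Let $B_1$ be the part of $J_1$ outside cell $++$, and let $B_2$ be the part of $J_2$ outside cell $--$. The other elements of $J_1$ in cell $++$ are Pareto-dominated by $x$. The other elements of $J_2$ in cell $--$ are Pareto-dominated by $\bar x$. Hence (3) implies
$$p(B_1),\ p(B_2)\ge\tfrac1{18}-\delta.\tag{4}$$

*Step 3: the probabilities of the cells $+-$ and $-+$ differ by at most $\delta$.*

Let $\{l,l'\}=\{2,3\}$. We now regard $l'^+$ and $l'^-$ as the opposing agents. The background consists of agents $1$, $2$, $l^+$, and $l^-$, with their reports from Step 2. Denote the corresponding value function by $v_l$.

Put $F=\{x,\bar x\}$. For $i\in\{1,2\}$ and each sign $s$, put $K_{i,s}=(J_i\setminus F)\cap T_l^s$. Each of these four sets has four elements, which cover each other. Together they cover $A\setminus F$, since every alternative outside $F$ is in the last class of agent 1 or of agent 2. Define
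$$S_0=\{x,\ ({++},2),\ ({++},4),\ ({--},2),\ ({--},4)\}.$$
Each of $S_0$, $T_{l'}^+$, and $A\setminus T_{l'}^-$ splits all four sets $K_{i,s}$ and meets $F$ in $\{x\}$. By Lemma 4, they have the same value. By Lemma 2,
$$v_l(T_{l'}^+)\le p(T_{l'}^+)\le1-p(T_{l'}^-)\le v_l(A\setminus T_{l'}^-).$$
Therefore $p(T_{l'}^+)=v_l(S_0)$.

The two profiles that define $v_2(S_0)$ and $v_3(S_0)$ have the same reduction, for three reasons.

- Alternatives outside $J_1\cup J_2\cup M_1\cup M_2$ are distinguished only by their entry in position $l$. For both values of $l$, the three kinds first appear in item 1 of the list, in the order $0,+,-$.
- The alternatives $({++},k)$ and $({--},k)$ are ranked in the same way in both profiles.
- Each $(st,k)$ with $s\ne t$ and $k\ge2$ is a clone of an earlier alternative $({++},k')$ or $({--},k')$, with $k'\in\{3,5,6,7\}$.

By $\delta$-consistency, $|p(T_2^+)-p(T_3^+)|\le\delta$. Since $p$ is supported on cells without zeros, this proves the claim.

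*Step 4: the distance to efficiency.*

If $z\in B_1$ and $z'\in B_2$ lie in different cells, then $\frac12z+\frac12z'$ is dominated. The dominating lottery is an even chance between two alternatives, chosen as follows.

- If $z'$ is in cell $++$, use $x$ and an element of $J_2$ in the cell of $z$.
- If $z$ is in cell $--$, use $\bar x$ and an element of $J_1$ in the cell of $z'$.
- Otherwise, the two cells are $+-$ and $-+$, and we use $x$ and $\bar x$.

In each case, all six agents keep the probability of their best class. At least one of agents 1 and 2 has probability $1/2$ moved from his last class to his second class.

Let $E$ be the support of an efficient lottery. If $E$ misses $B_1$ or $B_2$, then $p(A\setminus E)\ge1/18-\delta$ by (4). Otherwise, $E\cap(B_1\cup B_2)$ lies in a single cell, which must be $+-$ or $-+$. Step 3 and (4) then give
$$p(A\setminus E)\ge\tfrac12\big(p(B_1)+p(B_2)-\delta\big)\ge\tfrac1{18}-2\delta.\qquad∎$$

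### 4.6 An Almost Efficient Strategyproof SDS

**Proof of Theorem 3.** We assign levels to the alternatives in each preference relation. If the relation has at least two classes, its best class has level $m-1$. In all other cases, the level of an alternative is the number of classes strictly below it. Put
$$u_i(x)=(m+1)^{\text{level of }x\text{ for agent }i}.$$
Then $u_i$ represents the report of agent $i$. Fix an integer $K>\max(m,m/\varepsilon)$, and define
$$s(x)=\sum_iu_i(x),\qquad Z=\sum_{x\in A}K^{s(x)},\qquad f(R)(x)=\frac{K^{s(x)}}{Z}.$$
This SDS is anonymous and neutral.

Let $W$ be the set of maximizers of $s$. Every lottery on $W$ maximizes the sum of the expected utilities and is therefore efficient. Scores are integers, so $f(R)(A\setminus W)\le m/K<\varepsilon$. Conditioning $f(R)$ on $W$ thus gives an efficient lottery within distance $\varepsilon$.

Suppose that an agent with utility function $u$ obtains a strictly preferred lottery by a report with utility function $u'$. Let $s'$ and $Z'$ be the new scores and the new normalizing constant. The agent has at least two classes.

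On his best class we have $u'\le u$, and the probability of this class does not decrease. Hence $Z'\le Z$. On his worst class we have $u'\ge u$, and the probability of this class does not increase. Hence $Z'\ge Z$. It follows that $Z'=Z$.

Since $K>m$, the digits of $Z$ in base $K$ count the alternatives with each score. So $s$ and $s'$ have the same multiset of values. In particular, $\sum_xu(x)=\sum_xu'(x)$. The digits of this sum in base $m+1$ count the alternatives at each level. So $u$ and $u'$ also have the same multiset of values.

The lottery has changed, so $u'\ne u$. Let $Y$ be the agent's best class on which they differ. They agree on all better classes, and these classes exhaust the values that exceed the value of $u$ on $Y$. Hence $u'\le u$ on $Y$, with at least one strict inequality. As $Z'=Z$, the upper contour set ending with $Y$ loses probability. This contradicts the assumption that the agent prefers the new lottery. ∎

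## 5 Conclusion

Among anonymous, neutral, and strategyproof SDSs, the infimum of the inefficiency is zero for all numbers of agents and alternatives. Among those that are also *ex post* efficient, it tends to one as these numbers grow. In this worst-case sense, no rule that shares the properties of RSD improves on it asymptotically. Tolerating an arbitrarily small probability of a Pareto-dominated outcome changes the picture completely.

Several questions remain open. We do not know whether the inefficiency must tend to one without neutrality, and the number of alternatives in Theorem 2 comes from Ramsey's method and is enormous. We also do not know whether *ex post* efficiency forces a positive gap for four or five agents, or what the best exponent in Theorem 1 is. Finally, our lower bounds use profiles outside the assignment domain, so they do not apply to random assignment.
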